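# Innermost and Full Almost-Sure Termination of Non-Overlapping Probabilistic Term Rewriting Beyond Linearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For non-overlapping term rewrite systems, innermost termination implies termination. The analogue for almost-sure termination (AST) of probabilistic systems holds for linear rules, but it fails for rules that copy or compare subterms. We prove a criterion for non-overlapping systems that needs no linearity. Suppose that the innermost evaluation terminates almost surely, that the product of the copy factors along it has finite mean, and that only subterms with an essentially unique innermost result are copied or compared. Then every evaluation order terminates almost surely. The mean cannot be replaced by a moment of smaller order.

For finite orthogonal systems with arbitrary copying, innermost AST still implies that term sizes tend to infinity on almost every infinite run. On the other hand, we construct a finite orthogonal system that is not AST, although it terminates almost surely from every term under every computable strategy. There is also a non-overlapping right-linear system with this property.

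## 1 Introduction

A non-overlapping term rewrite system (TRS) can be regarded as a functional program whose evaluation order is left open. By results of O'Donnell [16] and Gramlich [7], one order suffices to analyze its termination: if some evaluation of a term is infinite, then so is the innermost one. Strategies with this property are called *perpetual*, see, e.g., [17].

One would like the same reduction for almost-sure termination of *probabilistic* TRSs (PTRSs) [1,3], because there are powerful dependency pair techniques for innermost AST (iAST) [10,12]. Kassing, Frohn, and Giesl [11] proved that iAST implies AST of full rewriting (fAST) for non-overlapping *linear* PTRSs, and that neither left- nor right-linearity can be dropped. For basic start terms, they also allow rules that only ever copy normal forms. The journal version [14] extends these results to expected complexity. The dependency pair framework for fAST in [13] handles overlapping rules, but it requires non-duplicating systems or, for basic start terms, that only normal forms are duplicated. Local criteria for comparing strategies in abstract probabilistic rewriting are given in [5].

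Thus, these criteria for PTRSs do not cover the duplication of unevaluated subterms, and they do not contain the classical theorems as special cases. We investigate how far innermost evaluation reaches for non-linear rules, and whether another strategy could take its place.

1. **A moment criterion (Thm. 8).** For non-overlapping PTRSs, we weight each step of the innermost evaluation by the number of copies it may create. Suppose that only terms with an essentially unique innermost result are copied or compared. If the innermost evaluation terminates almost surely and the product of the weights has finite mean, then so does every evaluation order terminate almost surely. We also bound the expected runtime. This is a common generalization of Gramlich's theorem for non-overlapping TRSs and of the theorems in [11] for linear and for spare orthogonal PTRSs. The order 1 of the moment is optimal.

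2. **Arbitrary copying (Thm. 14).** In an orthogonal PTRS, every possible result of the innermost evaluation is reached with positive probability under *every* evaluation order. Consequently, a finite orthogonal PTRS that is iAST can only fail to be fAST through runs whose terms grow beyond every bound.

3. **No computable perpetual strategy (Thm. 19).** There is a finite orthogonal PTRS, with one fair coin and one non-linear rule, that is not fAST but terminates almost surely under every computable strategy. This includes strategies that use randomness and the history of the run. An oracle computes a diverging strategy for this PTRS iff it has PA degree. The same holds for a non-overlapping right-linear PTRS.

We also show that simultaneous rewriting, as proposed in [11], does not suffice to remove left-linearity (Counterex. 17).

Sect. 2 and 3 fix the notation and recall the known results. Sect. 4 contains the positive results and Sect. 5 the negative ones. We conclude in Sect. 6. Proofs that are only sketched in the main text are given in full in App. A.

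## 2 Preliminaries

We use the standard notions of term rewriting [2] over a countable signature. For positions, $\pi\le\tau$ means that $\pi$ is a prefix of $\tau$. A TRS is *non-overlapping* if no left-hand side unifies, after renaming, with a non-variable subterm of a left-hand side, except for a rule with itself at the root. It is *orthogonal* if it is also left-linear. We use two immediate consequences of being non-overlapping.

* **(N1)** At each position of a term, at most one rule is applicable.
* **(N2)** If $\ell$ is a left-hand side and $\sigma$ maps its variables to normal forms, then all proper subterms of $\ell\sigma$ are normal forms.

**Theorem 1 (From Innermost to Full Termination [7]).** *A non-overlapping TRS is terminating iff it is innermost terminating.*

## 3 Probabilistic Term Rewriting

A PTRS $\mathcal S$ is a set of rules $\ell\to\{p_1:r_1,\dots,p_k:r_k\}$. Here, $\ell$ is not a variable, all variables of the $r_j$ occur in $\ell$, and the $p_j$ are positive with sum 1. We abbreviate $\ell\to\{1:r\}$ by $\ell\to r$. If $t|_\pi=\ell\sigma$, then there is a *step* $t\to\{p_1:t_1,\dots,p_k:t_k\}$ with $t_j=t[r_j\sigma]_\pi$, and we write $t\rightsquigarrow t_j$. The *reducts* of $t$ are the terms $t'$ with $t\rightsquigarrow^*t'$.

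Notions that concern left-hand sides are defined as for TRSs. A rule is *right-linear* if every $r_j$ is linear. A variable is *repeated* in a rule if it occurs more than once in $\ell$ or more than once in some $r_j$.

We define termination via trees. This is equivalent to the definition via multi-distributions, see the appendix of [11].

**Definition 2 (RST, AST).** A *rewrite sequence tree* (RST) $\mathfrak T$ is a possibly infinite tree whose nodes $v$ carry terms $t_v$. At each inner node one step is chosen, and the children of the node are the outcomes of that step. $\mathfrak T$ is *fully evaluated* if all leaves carry normal forms.

The *run* of $\mathfrak T$ is the random path that starts at the root and follows the probabilities of the steps. Its expected length is $\operatorname{edl}(\mathfrak T)$. A term $t$ is *fAST* if the run of every RST with root $t$ is almost surely finite. It is *fPAST* if all these runs have finite expected length. Restricting to RSTs with innermost steps yields *iAST* and *iPAST*. A PTRS has one of these properties if all terms have it.

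A term is *basic* if its root is a defined symbol and its arguments consist of constructors and variables. A PTRS is *spare* if, in all runs from basic terms, the variables that occur more than once in some $r_j$ are only bound to normal forms.

**Theorem 3 (From iAST to fAST for Linear or Spare Systems [11]).** *A non-overlapping linear PTRS is fAST iff it is iAST. An orthogonal spare PTRS is fAST on all basic terms iff it is iAST on all basic terms. The same holds for fPAST and iPAST.*

**Counterexample 4 (Copying Causes Branching [11]).** For $0<p<1$, let $\mathcal S_1(p)$ consist of
$$\mathsf g\to\{p:\mathsf d(\mathsf g),\ 1-p:\bot\},\qquad \mathsf d(x)\to\mathsf c(x,x).$$
An innermost run from $\mathsf g$ creates a geometrically distributed number of $\mathsf d$-symbols and then removes them. So the PTRS is iAST. If each $\mathsf d$ is removed at once instead, then the $\mathsf g$-symbols form a Galton–Watson process with mean offspring $2p$. Hence, $\mathcal S_1(p)$ is not fAST for $p>\frac12$, and it is not fPAST for $p\ge\frac12$.

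## 4 From iAST to fAST without Linearity

Throughout this section, $\mathcal S$ is non-overlapping. Non-linear rules cause two different problems. Copying multiplies the work that remains to be done, as in Counterex. 4. Moreover, equal subterms can evaluate to different results. We control the first problem by a weight and the second by a condition on steps.

### 4.1 The Moment Criterion

By (N1), every reducible term has exactly one leftmost innermost step.

**Definition 5 (Evaluation, Weight).** Fix a function $\kappa:\mathcal S\to\{1,2,\dots\}$. The *evaluation* of $t$ is the random run that performs leftmost innermost steps until it reaches a normal form, called its *result*. Let $T(t)$ be its length. Let $W(t)$ be the product of $\kappa(\rho)$ over all its steps, where $\rho$ is the rule used in the step. If the evaluation is infinite, then $T(t)=W(t)=\infty$.

We do not need to distinguish results that behave in the same way.

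**Definition 6 (Determinate Term).** An equivalence relation $\approx$ on normal forms is *compatible* if, for all symbols $f$, normal forms $v_1,\dots,v_m$, classes $c$, and $n,w\in\mathbb N$, the probability
$$\Pr[\text{the evaluation of } f(v_1,\dots,v_m)\text{ has a result in } c,\text{ length } n,\text{ and weight } w]$$
depends on the $v_i$ only through their classes. Fix such a relation. A term is *determinate* if all possible results of its evaluation lie in one class.

Equality is always compatible. For equality, a term is determinate if it behaves like a Las Vegas algorithm: its runtime may be random, but its result is not. The relevance of this property for copying was pointed out in [4] in the context of confluence.

**Definition 7 (Admissible Step).** A step with the rule $\rho=\ell\to\{p_1:r_1,\dots,p_k:r_k\}$ and the substitution $\sigma$ is *admissible* if

* **(A1)** $x\sigma$ is determinate for every repeated variable $x$ of $\rho$, and
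* **(A2)** $x\sigma$ is fAST for every variable $x$ that occurs more than $\kappa(\rho)$ times in some $r_j$.

It is *strongly admissible* if, in addition, the terms $x\sigma$ in (A2) are normal forms.

If $\kappa(\rho)$ is at least the number of copies made by $\rho$, then (A2) is vacuous. A smaller weight is allowed when the copied terms are already known to be fAST. Innermost steps and steps with linear rules are always strongly admissible.

**Theorem 8 (Moment Criterion).** *Let $\mathcal S$ be non-overlapping and let $\mathfrak T$ be an RST with root $t$.*

* *(a) If $\mathbb E[W(t)]<\infty$, then almost surely the run of $\mathfrak T$ is finite or contains an inadmissible step.*
* *(b) If $\mathbb E[W(s)]<\infty$ for all terms $s$ in $\mathfrak T$, then almost surely the run is finite or contains infinitely many inadmissible steps.*
* *(c) If all steps of $\mathfrak T$ are strongly admissible, then $\operatorname{edl}(\mathfrak T)\le\mathbb E[W(t)\cdot T(t)]$.*

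*Proof Sketch.* Give each symbol of $t$ a budget $n$. Symbols created by a step get the budget of the redex's root minus one. Apart from steps inside fAST subterms, a run cannot continue forever without contracting a redex with budget 0.

We split the evaluation of a term into one phase per position. Among the phases that are longer than their budget, we take the largest product of weights along the path from the root. A coupling shows that the expectation of this quantity is a supermartingale under admissible steps. In the coupling, one of the $\kappa(\rho)$ copies is chosen uniformly to represent the original subterm, and the weight $\kappa(\rho)$ compensates for this choice.

So an infinite admissible run has probability at most $\mathbb E[W(t)\cdot\mathbf 1_{T(t)>n}]$, which tends to 0. For (c), we use a weighted sum of phase lengths instead of the maximum. ∎

### 4.2 Consequences and Optimality

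If all probabilities are 1, then all terms are determinate, and $W(t)$ is finite iff the evaluation of $t$ is finite. So choosing $\kappa$ large enough yields Thm. 1. For $\kappa=1$, the condition $\mathbb E[W(t)]<\infty$ just says that the evaluation of $t$ terminates almost surely, and the bound in (c) is $\mathbb E[T(t)]$. This yields Thm. 3.

The next corollary allows unevaluated probabilistic subterms to be copied and compared. Its conditions refer to innermost rewriting only.

**Corollary 9 (From iAST to fAST for Determinate Systems).** *Let $\mathcal S$ be non-overlapping and iAST. Assume that no variable occurs more than $K\ge1$ times in any term of a right-hand side. Let $\kappa$ be 1 on right-linear rules and $K$ on all others, and assume that all terms are determinate. Let $N(t)$ be the number of steps with non-right-linear rules in the evaluation of $t$. Then*
$$\mathbb E\big[K^{N(t)}\big]<\infty\implies t\text{ is fAST},\qquad \mathbb E\big[K^{N(t)}\,T(t)\big]<\infty\implies t\text{ is fPAST}.$$

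*Proof.* All steps are strongly admissible, and $W(t)=K^{N(t)}$ almost surely. ∎

In particular, iAST and fAST coincide for non-overlapping right-linear PTRSs whose terms are all determinate.

**Example 10 (The First Moment Is Optimal).** For $\mathcal S_1(p)$, take $K=2$. No rule inspects its arguments. Hence, the relation that identifies all normal forms is compatible, and all terms are determinate. If $t$ contains $m$ symbols $\mathsf d$ and $n$ symbols $\mathsf g$, then
$$N(t)=m+G_1+\dots+G_n,\qquad T(t)=m+n+2(G_1+\dots+G_n),$$
where the $G_i$ are independent with $\Pr[G_i=j]=(1-p)p^j$. So Cor. 9 proves fPAST for all $p<\frac12$. By Counterex. 4, this is the exact range.

Now let $0<\gamma<1$ and choose $\frac12<p<2^{-\gamma}$. Then $\mathbb E[W(t)^\gamma]<\infty$ for all $t$ and all steps are admissible, but $\mathcal S_1(p)$ is not fAST. Thus, Thm. 8 (a) fails for every moment of order less than 1.

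For $\kappa=1$, no quantitative information is needed. Thm. 8 (b) then gives the following characterization for arbitrary start terms.

**Corollary 11 (From iAST to fAST without Weights).** *A non-overlapping PTRS is fAST iff it is iAST and, in the run of every RST, almost surely only finitely many steps bind a repeated variable to a term that is not determinate or not fAST.*

**Example 12 (A Random Walk that Copies Redexes).** Let $\mathcal S_2$ consist of
$$\mathsf w(\mathsf s(x))\to\{\tfrac12:\mathsf w(\mathsf m(x,x)),\ \tfrac12:\mathsf w(\mathsf s(\mathsf s(x)))\},\qquad \mathsf m(\mathsf s(x),\mathsf s(y))\to\mathsf s(\mathsf m(x,y)).$$
This PTRS duplicates redexes even when starting from basic terms. Its evaluation performs a symmetric random walk on the number of leading $\mathsf s$-symbols below $\mathsf w$, so it terminates almost surely.

Take $\kappa=1$ and identify normal forms with the same number of leading $\mathsf s$-symbols. This relation is compatible, and all terms are determinate.

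We prove fAST by induction on the nesting depth $h$ of $\mathsf w$, which no step increases. For $h=0$, every step removes an $\mathsf s$. For $h>0$, the repeated variable $x$ is only bound to terms of smaller depth, which are fAST by induction. So all steps are admissible, and Thm. 8 (a) applies.

**Remark 13 (Checking the Moment Condition).** Let $\mathcal S$ be iAST. Suppose that there are reals $a_f\ge1$ for all symbols $f$ such that every rule $\rho$ satisfies
$$a_{\operatorname{root}(\ell)}\ \ge\ \kappa(\rho)\sum_j p_j\,a(r_j),$$
where $a(r)$ is the product of the $a_f$ over all symbol occurrences in $r$. Then $\mathbb E[W(t)]\le a(t)$.

To see this, multiply the weight accumulated so far by the numbers $a_f$ at the roots of all subterms of the current term that are not normal forms. This is a supermartingale along the evaluation, and Fatou's lemma gives the bound. For finite PTRSs, the condition is a finite system of polynomial inequalities.

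### 4.3 Arbitrary Copying in Orthogonal Systems

For left-linear systems, a qualitative form of Thm. 1 holds without any condition on the copied terms.

**Theorem 14 (Innermost Results Cannot Be Avoided).** *Let $\mathcal S$ be orthogonal and let $v$ be a possible result of the evaluation of $t$. Then there are $N\in\mathbb N$ and $\delta>0$ such that the run of every fully evaluated RST with root $t$ reaches $v$ within $N$ steps with probability at least $\delta$.*

*Proof Sketch.* Fix an evaluation with result $v$. Whichever redex is contracted, one outcome agrees with this evaluation, provided that all copies of a subterm make the same choices. Such runs stay within their budgets, so there are only finitely many of them. ∎

The passage from positive probability to probability 1 is standard, see, e.g., [8].

**Corollary 15 (Divergence Requires Growth).** *Let $\mathcal S$ be orthogonal, and let the evaluation of every term terminate with positive probability (e.g., let $\mathcal S$ be iAST).*

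* *(a) In every RST, almost surely no term occurs infinitely often in the run.*
* *(b) If $\mathcal S$ is finite, then almost surely the run is finite or the sizes of its terms tend to infinity.*
* *(c) Every term with finitely many reducts is fPAST, and hence fAST.*

*Proof.* Take $N$ and $\delta$ for a term $u$ from Thm. 14. Every RST can be extended to a fully evaluated one. So from any node carrying $u$, the run makes more than $N$ further steps with probability at most $1-\delta$. Hence, the probability of $n+1$ visits to $u$ that are more than $N$ steps apart is at most $(1-\delta)^n$. An RST contains only countably many terms, so (a) follows.

For (b), note that a term has only finitely many reducts of each size. For (c), choose $N$ and $\delta$ uniformly for all reducts. Then the run is longer than $nN$ with probability at most $(1-\delta)^n$. ∎

**Example 16 (Toyama's System with a Coin).** The rules $\mathsf f(\mathsf a,\mathsf b,x)\to\mathsf f(x,x,x)$ and $\mathsf g\to\{\frac12:\mathsf a,\frac12:\mathsf b\}$ form a probabilistic variant of the system in [19]. They copy a coin and inspect the outcomes of the copies. The PTRS is orthogonal, all evaluations are finite, and no step increases the height of a term. So it is fPAST by Cor. 15 (c).

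## 5 Limits of Evaluation Strategies

We now ask whether a different strategy could handle the steps excluded by (A1).

### 5.1 Simultaneous Rewriting Does Not Suffice

An *innermost simultaneous* step [11] contracts one or more parallel occurrences of the same innermost redex, with the same outcome for all of them. The theorems "From iAST/iPAST to fAST/fPAST (2)" and "(4)" of [11] state that AST of this relation implies fAST for non-overlapping PTRSs that are right-linear or, on basic terms, spare. A footnote there reports mistakes in that section and refers to [14] for corrections. The following example concerns the statements as given in [11].

**Counterexample 17 (Equal Redexes Created at Different Times).** The PTRS $\mathcal S_3$ with the rules
$$\mathsf a\to\{\tfrac12:\mathsf b,\ \tfrac12:\mathsf c\},\qquad \mathsf h(x)\to\mathsf f(x,\mathsf a),\qquad \mathsf f(x,x)\to\mathsf h(\mathsf a)$$
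is non-overlapping and right-linear, and hence spare. The basic term $\mathsf f(\mathsf b,\mathsf b)$ is not fAST, because
$$\mathsf f(\mathsf b,\mathsf b)\to\mathsf h(\mathsf a)\to\mathsf f(\mathsf a,\mathsf a)\to\mathsf h(\mathsf a)\to\cdots$$

However, all innermost simultaneous runs have finite expected length. To see this, let $\Theta(v)=0$ and $\Theta(\mathsf f(v,\mathsf a))=5$ for all normal forms $v$. For all other terms, let
$$\Theta(g(t_1,\dots,t_m))=c_g+\sum_i\Theta(t_i),$$
where $c_{\mathsf a}=1$, $c_{\mathsf h}=6$, $c_{\mathsf f}=8$, and $c_g=0$ otherwise. Note that this equation holds with "$\le$" for all non-variable terms.

By induction on the term, each innermost simultaneous step decreases $\Theta$ by at least 1 in expectation:

* Root steps change $\Theta$ from 1 to 0, from 6 to 5, or from 8 to 7.
* For $\mathsf f(v,\mathsf a)$, at most one of the two outcomes is reducible. So $\Theta$ drops from 5 to at most 4 in expectation.
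* In all other cases, we use the induction hypothesis for the rewritten arguments and linearity of expectation.

Thus, the expected length of a run from $t$ is at most $\Theta(t)$.

### 5.2 No Computable Strategy Suffices

**Definition 18 (Scheduler).** A *scheduler* maps every finite run that ends in a reducible term to a step for this term. For an oracle $X\subseteq\mathbb N$, an *$X$-computable scheduler* is given by an algorithm that may use $X$ and an infinite sequence of private fair random bits. It *refutes fAST* if, for some start term, its run is infinite with positive probability.

Refuting fAST is much less than being perpetual, since one start term is enough and the scheduler may be tailored to the PTRS. For a non-overlapping linear PTRS that is not fAST, the leftmost innermost scheduler refutes fAST.

Let $\varphi_e$ be the $e$-th partial computable function. We call $\alpha:\mathbb N\to\{0,1\}$ *diagonal* if $\alpha(e)\ne\varphi_e(e)$ whenever $\varphi_e(e)$ is defined. Diagonal functions exist, but none is computable. The oracles that compute one are known as the oracles of *PA degree*. The halting problem is an example.

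**Theorem 19 (No Computable Perpetual Strategy).** *There are a finite orthogonal PTRS $\mathcal S_{\mathsf{copy}}$ and a finite non-overlapping right-linear PTRS $\mathcal S_{\mathsf{comp}}$ with the following properties. Each has exactly one non-linear rule, and its only rule with several outcomes is a fair coin. For each of them and every oracle $X$,*
$$\text{some $X$-computable scheduler refutes fAST}\iff X\text{ has PA degree}.$$
*In particular, neither PTRS is fAST, but both terminate almost surely from every term under every computable scheduler. Moreover, every innermost run of $\mathcal S_{\mathsf{copy}}$ is finite.*

*Proof Sketch.* If a coin is tossed and then copied, then the two copies agree. If it is copied first, then they disagree with probability $\frac12$. By repeating this experiment, the PTRS can read one bit from the scheduler, with an error probability that is summable over all bits.

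The PTRS continues as long as the bits form a branch of Kleene's tree, whose infinite branches are the diagonal functions. A scheduler that knows such a function keeps the run alive with positive probability. Conversely, every infinite run computes a diagonal function, and random bits do not help to compute one [9]. ∎

Both systems satisfy $\mathbb E[W(t)]<\infty$ for all $t$, with weights that make (A2) vacuous. For $\mathcal S_{\mathsf{copy}}$, the weight $W(t)$ is bounded by König's lemma. For $\mathcal S_{\mathsf{comp}}$, take $\kappa=1$. Hence, (A1) is needed in Thm. 8 both for copied and for compared terms.

**Remark 20 (PA Degrees Always Suffice).** Let $\mathcal S$ be any finite PTRS with rational probabilities that is not fAST. Choose a term $t$ and a rational $q<1$ such that the run of some fully evaluated RST with root $t$ is finite with probability at most $q$.

Consider the RSTs obtained by expanding all reducible nodes up to some finite depth, whose normal forms have total probability at most $q$. They form an infinite computable tree with computably bounded branching. Every oracle of PA degree computes an infinite branch of such a tree [9,18], and hence a scheduler that refutes fAST. So the systems of Thm. 19 are as hard as possible in this respect.

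## 6 Conclusion

For non-overlapping PTRSs that only copy and compare determinate terms, a first-moment condition on the innermost evaluation implies fAST, and no moment of smaller order does. Without determinacy, a single non-linear rule can make every computable strategy miss the divergence. For finite orthogonal systems, iAST then still implies that divergence almost surely requires unbounded growth.

Thm. 19 concerns strategies and does not rule out other proof methods for fAST. We have not treated overlapping systems, and we have not implemented the criteria. Like spareness, admissibility has to be approximated by a static analysis before it can be used in a tool.

## Appendix A: Proofs

### A.1 Budgets and Records

In App. A.1–A.3, $\mathcal S$ is non-overlapping. We first introduce a labeling similar to the height annotations of [6].

A *budget* for $t$ is a function $b$ from the positions of $t$ to $\mathbb N$. A step at $\pi$ with the rule $\ell\to\{p_1:r_1,\dots,p_k:r_k\}$ and the substitution $\sigma$ induces a budget $b_j$ for each outcome $t_j$:

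* Positions that are not at or below $\pi$ keep their budget.
* The non-variable positions of $r_j$ get $\max(b(\pi)-1,0)$.
* Every copy of $x\sigma$ gets the budgets that $x\sigma$ has at the leftmost occurrence of $x$ in $\ell$.

Budgets play no role for matching.

**Lemma 21 (Budgets Run Out).** *Let $D$ be a set of terms that is closed under subterms and reducts. Call a step a $D$-step if its redex is in $D$. Consider a $\rightsquigarrow$-sequence of terms with budgets in which every step is a $D$-step or takes place at a position with positive budget. Then all but finitely many of its steps are $D$-steps.*

*Proof.* Call such sequences *legal*. Call a term with a budget *good* if the conclusion holds for all legal sequences that start with it. Variables are good. Subterms of good terms are good, and legal steps preserve goodness.

We show by induction on $n$ that $f(s_1,\dots,s_m)$ with root budget $n$ is good if all $s_i$ are good. A legal sequence without root steps splits into legal sequences for the $s_i$, so the conclusion holds for it. Otherwise, consider the first root step. At this point, the arguments are still good. If it is a $D$-step, then so are all later steps. If not, then $n>0$, and the new term is built from good terms by symbols with budget $n-1$. So it is good by repeated use of the induction hypothesis.

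The lemma now follows by structural induction. ∎

The set of fAST terms is closed under subterms and reducts, because an RST for a subterm or a reduct can be embedded into an RST for the term itself. The next lemma shows that steps at parallel positions cannot make an fAST subterm diverge.

**Lemma 22 (fAST Subterms).** *Let $\mathfrak T$ be an RST with root $t$, and let $t|_\pi$ be fAST. The probability that the run has no step strictly above $\pi$ and infinitely many steps at or below $\pi$ is 0.*

*Proof.* Let $e_0(s)=1$ for all terms $s$. Let $e_{n+1}(s)$ be the maximum of $\sum_jp_je_n(s_j)$ over all steps $s\to\{p_1:s_1,\dots,p_k:s_k\}$, and let it be 0 if $s$ is a normal form. The $e_n$ decrease to a limit $e$. By (N1), the maximum ranges over a finite set, so $e$ satisfies the same equation.

In the fully evaluated RST with root $s$ that always chooses a maximizing step for $e$, the expectation of $e$ is constant along the run. Since $e\le1$ and $e$ vanishes on normal forms, this run is infinite with probability at least $e(s)$. Hence, $e(t|_\pi)=0$.

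Now consider the probability that the run of $\mathfrak T$ makes at least $n$ steps at or below $\pi$ within its first $h$ steps and before any step strictly above $\pi$. By induction on $h$, for all RSTs at once, this probability is at most $e_n(t|_\pi)$. Indeed, a step parallel to $\pi$ leaves the subterm unchanged, and a step at or below $\pi$ is covered by the definition of $e_n$. Let $h\to\infty$ and then $n\to\infty$. ∎

Next, we decompose evaluations. The evaluation of $f(t_1,\dots,t_m)$ first evaluates $t_1,\dots,t_m$ to results $v_1,\dots,v_m$, and then it evaluates $f(v_1,\dots,v_m)$. We call this last part the *phase* of the root. Recursively, a finite evaluation of $t$ splits into one phase for each position $\tau$ of $t$. The phases of variables are empty.

Let $V_\tau$, $T_\tau$, and $W_\tau$ be the class of the result, the length, and the weight of the phase of $\tau$. The family $R=(V_\tau,T_\tau,W_\tau)_\tau$ is the *record* of the evaluation. We have $T(t)=\sum_\tau T_\tau$ and $W(t)=\prod_\tau W_\tau$.

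Write $P_f(c_1,\dots,c_m;c,n,w)$ for the probability in Def. 6, where $c_i$ is the class of $v_i$. By induction on $t$, the evaluation of $t$ is finite with record $R$ with probability
$$\prod_\tau P_{f_\tau}(V_{\tau.1},\dots,V_{\tau.m_\tau};\,V_\tau,T_\tau,W_\tau).\tag{1}$$
Here, $\tau$ ranges over the non-variable positions, and $f_\tau$ is the symbol at $\tau$, of arity $m_\tau$. Thus, the triples of a record can be sampled in any bottom-up order. Moreover, (1) shows that if the evaluation of $t$ is almost surely finite, then so are the evaluations of its subterms.

### A.2 Proof of the Moment Criterion

A position $\tau$ of $t$ is *live* if $t|_\tau$ is not fAST. For a record of $t$ and a budget $b$, let
$$A_\tau=\prod_{\chi\le\tau}W_\chi,\qquad Z=\max\{A_\tau\mid\tau\text{ is live and }T_\tau>b(\tau)\},\qquad Y=\sum_\tau A_\tau T_\tau,$$
where $\max\emptyset=0$. If the evaluation of $t$ is almost surely finite, then we define $z(t,b)=\mathbb E[Z]$ and $y(t)=\mathbb E[Y]$. Since $1\le A_\tau\le W(t)$, for the constant budget $n$ we get
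$$z(t,n)\le\mathbb E[W(t)\cdot\mathbf 1_{T(t)>n}],\qquad y(t)\le\mathbb E[W(t)\cdot T(t)].\tag{2}$$

**Lemma 23 (Coupling).** *Let the evaluation of $t$ be almost surely finite, let $b$ be a budget for $t$, and let $t\to\{p_1:t_1,\dots,p_k:t_k\}$ be an admissible step at $\pi$. Then the evaluation of each $t_j$ is almost surely finite, and:*

* *(i) $z(t,b)\ge\sum_jp_j\,z(t_j,b_j)$.*
* *(ii) If $\pi$ is live and $b(\pi)=0$, then $z(t,b)\ge1$.*
* *(iii) If the step is strongly admissible, then $y(t)\ge1+\sum_jp_j\,y(t_j)$.*

*Proof.* Let the step use the rule $\rho=\ell\to\{p_1:r_1,\dots,p_k:r_k\}$ and the substitution $\sigma$, and let $K=\kappa(\rho)$. Fix a representative for every class. We call a position *outer* if it is not at or below $\pi$.

**1. The random experiment.**

* (E1) For every variable $x$ of $\ell$, sample records $R_{x,1},R_{x,2},\dots$ of $x\sigma$, all independently. Let $x\sigma'$ be the representative of the class at the root of $R_{x,1}$. If $x$ is repeated, then by (A1) all $R_{x,i}$ have this class at the root.
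* (E2) Independently, sample $J$ with $\Pr[J=j]=p_j$.
* (E3) Evaluate $r_J\sigma'$, and let $c$ be the class of the result. Let $Q$ be the set of non-variable positions of $r_J$, and let $(\hat V_\chi,\hat T_\chi,\hat W_\chi)$ for $\chi\in Q$ be the triples of their phases. All other phases of this evaluation are empty.
* (E4) Sample the triples of the outer positions bottom-up according to (1), using the class $c$ at $\pi$.

**2. The coupled records.** We define a record $R'$ of $t_J$. It uses (E4) at the outer positions, (E3) at the positions $\pi.\chi$ with $\chi\in Q$, and $R_{x,i}$ at the $i$-th occurrence of $x$ in $r_J$.

For each $1\le i\le K$, we also define a record $R^i$ of $t$:

* At the outer positions, it uses (E4).
* At $\pi$, it has the triple $\big(c,\ 1+\sum_{\chi\in Q}\hat T_\chi,\ K\prod_{\chi\in Q}\hat W_\chi\big)$.
* At $\pi.\chi$ for a non-variable position $\chi\ne\varepsilon$ of $\ell$, it has the class of $\ell|_\chi\sigma'$, length 0, and weight 1.
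* At the leftmost occurrence of $x$ in $\ell$, it has $R_{x,i}$ if $x$ is repeated, and $R_{x,1}$ otherwise. Further occurrences of $x$ get $R_{x,K+1},R_{x,K+2},\dots$

We check that these records have the right distributions. Within each of them, the records from (E1) are independent, and the one at an occurrence of $x$ has the class of $x\sigma'$ at its root. By (N2), the proper subterms of $\ell\sigma'$ are normal forms. By (N1), the evaluation of $\ell\sigma'$ therefore consists of one step with $\rho$, followed by the evaluation of $r_J\sigma'$.

So by compatibility, each $R^i$ has the distribution (1) for $t$. This distribution has total mass 1, so the experiment ends almost surely. Likewise, given $J=j$, the record $R'$ has the distribution (1) for $t_j$. Hence, the evaluation of $t_j$ is almost surely finite.

Claim (ii) follows since $T_\pi\ge1$ and $A_\pi\ge1$ in $R^1$.

**3. Comparing positions.** We mark the quantities of $R'$ by a prime and those of $R^i$ by the superscript $i$. Every position $\tau$ of $t_J$ is of one of three kinds.

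**(A)** $\tau$ is outer. Then $A'_\tau=A^i_\tau$ and $T'_\tau=T^i_\tau$ for all $i$, and $b_J(\tau)=b(\tau)$. If $\tau$ is live in $t_J$, then it is live in $t$, because $t_J|_\tau$ is a reduct of $t|_\tau$.

**(B)** $\tau=\pi.\chi$ with $\chi\in Q$. Then $A'_\tau\le A^i_\pi$ and $T'_\tau\le T^i_\pi-1$ for all $i$, and $b_J(\tau)\ge b(\pi)-1$. If $\tau$ is live in $t_J$, then $\pi$ is live in $t$.

**(C)** $\tau$ lies in the $i$-th copy of some $x\sigma$. Suppose that $i\le K$, and let $\bar\tau$ be the corresponding position of $t$ at the leftmost occurrence of $x$ in $\ell$. Both $R'$ and $R^i$ use $R_{x,i}$ there. (If $x$ is not repeated, then $i=1$.) Between $\pi$ and this subterm, $A'_\tau$ collects some of the factors $\hat W_\chi$, whereas $A^i_{\bar\tau}$ collects all of them and the factor $K$. Hence,
$$K\cdot A'_\tau\le A^i_{\bar\tau},\qquad T'_\tau=T^i_{\bar\tau},\qquad b_J(\tau)=b(\bar\tau),\qquad t_J|_\tau=t|_{\bar\tau}.$$

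**4. Proof of (i).** We show that every outcome of the experiment satisfies
$$Z'\le\frac1K\sum_{i=1}^KZ^i.$$
Assume $Z'>0$, and let the maximum be attained at $\tau$. In Case (A), the position $\tau$ shows $Z^i\ge Z'$ for all $i$. In Case (B), the position $\pi$ does so, since $T^i_\pi\ge T'_\tau+1>b_J(\tau)+1\ge b(\pi)$.

In Case (C), $x\sigma$ is not fAST because $\tau$ is live. So (A2) implies $i\le K$, and $\bar\tau$ shows $Z^i\ge K\cdot Z'$ for this $i$. Thus, the inequality holds in all cases. Taking expectations yields (i).

**5. Proof of (iii).** We show $1+Y'\le\frac1K\sum_iY^i$. The positions of kind (A) contribute equally to $Y'$ and to each $Y^i$. Those of kind (B) contribute at most
$$A^i_\pi\,(T^i_\pi-1)\le A^i_\pi T^i_\pi-1$$
to $Y'$, for every $i$.

A position of kind (C) contributes nothing if $x\sigma$ is a normal form. Otherwise, we have $i\le K$ by strong admissibility, and it contributes at most $\frac1KA^i_{\bar\tau}T^i_{\bar\tau}$. Different positions $\tau$ yield different pairs $(i,\bar\tau)$. Summing up and taking expectations yields (iii). ∎

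**Proof of Theorem 8.** (a) Turn every node with an inadmissible step into a leaf. It suffices to show that the run of the resulting RST is almost surely finite.

Give $t$ the constant budget $n$, and propagate the budgets along the tree. By Lemma 23 (i), $z$ is a non-negative supermartingale along the run. By the maximal inequality and (2), it ever reaches a value $\ge1$ with probability at most $\mathbb E[W(t)\cdot\mathbf 1_{T(t)>n}]$.

If this does not happen, then by Lemma 23 (ii), every step at a live position has positive budget. So by Lemma 21, with $D$ the set of fAST terms, the run has only finitely many steps at live positions. The latter event does not depend on $n$, and the bound tends to 0 by dominated convergence. Hence, almost surely the run has only finitely many steps at live positions.

Consider an infinite run with this property. The live positions of a term are closed under prefixes, and a step at a position that is not live creates no new live position. So from some node $v$ on, the set of live positions is constant and no step takes place at a live position.

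Let $\pi_1,\dots,\pi_m$ be the minimal positions of $t_v$ that are not live. After $v$, all steps are at or below these positions, and none is strictly above one of them. So some $\pi_i$ has infinitely many steps at or below it. By Lemma 22, this has probability 0 for each of the countably many pairs $(v,\pi_i)$.

(b) An infinite run with finitely many inadmissible steps has a node after which all steps are admissible. Apply (a) to the subtree at each of the countably many nodes.

(c) We may assume $\mathbb E[W(t)\cdot T(t)]<\infty$, so the evaluation of $t$ is almost surely finite. By Lemma 23 (iii) and induction on $h$, the expected length of the run cut off after $h$ steps is at most $y(t)$. Now let $h\to\infty$ and use (2). ∎

### A.3 Proof of Theorem 14

Let $\approx$ be equality and let $\kappa=1$. Call a term $s$ with a budget $b$ *covered* if $s$ has a record of positive probability with $V_\varepsilon=v$ and $T_\tau\le b(\tau)$ for all $\tau$. The term $t$ is covered for a sufficiently large constant budget. A covered normal form is equal to $v$.

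We claim that every step from a covered term takes place at a position with positive budget and has a covered outcome. Let $R$ cover $(s,b)$, and consider a step at $\pi$ with the rule $\ell\to\{p_1:r_1,\dots,p_k:r_k\}$ and the substitution $\sigma$. As $\ell$ is linear, we can define $x\sigma'$ as the result that $R$ records at the unique occurrence of $x$.

By (N2), the phase of $\pi$ starts with $\ell\sigma'$. By (N1), it consists of a step with the given rule and some outcome $j$, followed by an evaluation of $r_j\sigma'$ of length $T_\pi-1$. In particular, $b(\pi)\ge T_\pi\ge1$.

We construct a record of the outcome $s_j$. It agrees with $R$ at all positions that are not at or below $\pi$. At the non-variable positions of $r_j$, it uses the phases of the above evaluation of $r_j\sigma'$. Every copy of $x\sigma$ gets the record that $x\sigma$ has in $R$. All factors in (1) are positive, the result is still $v$, and all lengths respect $b_j$. This proves the claim.

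Now consider the tree of all $\rightsquigarrow$-sequences that start with $t$ and its budget and only pass through covered terms. It is finitely branching. By the claim and Lemma 21 with $D=\emptyset$, it has no infinite branch. So it is finite by König's lemma. Let $N$ be its height, and let $\delta>0$ be the least product of probabilities along one of its branches.

In a fully evaluated RST with root $t$, we can follow covered outcomes until we reach a leaf. This leaf carries $v$, has depth at most $N$, and is reached with probability at least $\delta$. ∎

### A.4 Proof of Theorem 19

**1. Kleene's tree.** Let $B$ be the set of all words $u\in\{0,1\}^*$ such that $u(e)\ne\varphi_e(e)$ for every $e<|u|$ for which $\varphi_e(e)$ halts within $|u|$ steps. This set is primitive recursive and closed under prefixes. A function $\alpha:\mathbb N\to\{0,1\}$ is diagonal iff all its finite prefixes are in $B$.

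The *code* of $u$ is the number with the binary representation $1u$. So if $u$ has the code $m$, then $m\ge2^{|u|}$, and $u0$ and $u1$ have the codes $2m$ and $2m+1$.

**2. A counter program for $B$.** Consider programs built from increments, sequential composition, and loops
$$\textbf{while } x>0 \textbf{ do } (x:=x-1;\ P),$$
where the possibly empty body $P$ does not modify $x$. By structural induction, such a program terminates from *every* program point and with *all* register contents.

These programs can clear registers and copy them via auxiliary registers. So they simulate LOOP programs, and hence they compute all primitive recursive functions [15]. Fix such a program with registers $x_1,\dots,x_h$ that behaves as follows on input $(m,0,\dots,0)$: it ends with $x_1=m$, and it ends with $x_2=0$ iff $m$ is the code of a word in $B$.

We represent numbers by $\mathsf s$ and $\mathcal O$, and each program point by an $h$-ary symbol. An increment becomes a rule $\mathsf q(\dots,x_i,\dots)\to\mathsf q'(\dots,\mathsf s(x_i),\dots)$. A loop head becomes two rules
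$$\mathsf q(\dots,\mathsf s(x_i),\dots)\to\mathsf q'(\dots,x_i,\dots),\qquad \mathsf q(\dots,\mathcal O,\dots)\to\mathsf q''(\dots,\mathcal O,\dots).$$
Let $\mathsf{start}$ and $\mathsf{end}$ be the symbols for the first and the last program point.

**3. The two systems.** Both systems contain the rules of the program and
$$\begin{aligned}
\mathsf{coin}&\to\{\tfrac12:\mathsf a,\ \tfrac12:\mathsf b\} & \mathsf{end}(x_1,\mathcal O,x_3,\dots,x_h)&\to\mathsf{ask}(x_1,\mathcal O,\mathsf{even})\\
\mathsf e(\mathsf a,\mathsf b,y,z,w)&\to\mathsf{ask}(y,z,\mathsf{odd}) & \mathsf{ask}(\mathcal O,z,\mathsf{even})&\to\mathsf{start}(z,\mathcal O,\dots,\mathcal O)\\
\mathsf e(\mathsf b,\mathsf a,y,z,w)&\to\mathsf{ask}(y,z,\mathsf{odd}) & \mathsf{ask}(\mathcal O,z,\mathsf{odd})&\to\mathsf{start}(\mathsf s(z),\mathcal O,\dots,\mathcal O).
\end{aligned}$$
We call the two rules from $\mathsf{ask}$ to $\mathsf{start}$ the *restart rules*. In addition, $\mathcal S_{\mathsf{copy}}$ contains
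$$\begin{aligned}
\mathsf{ask}(\mathsf s(y),z,w)&\to\mathsf d(\mathsf{coin},y,\mathsf s(\mathsf s(z)),w) & \mathsf e(\mathsf a,\mathsf a,y,z,w)&\to\mathsf{ask}(y,z,w)\\
\mathsf d(x,y,z,w)&\to\mathsf e(x,x,y,z,w) & \mathsf e(\mathsf b,\mathsf b,y,z,w)&\to\mathsf{ask}(y,z,w),
\end{aligned}$$
whereas $\mathcal S_{\mathsf{comp}}$ contains
$$\mathsf{ask}(\mathsf s(y),z,w)\to\mathsf e(\mathsf{coin},\mathsf{coin},y,\mathsf s(\mathsf s(z)),w),\qquad \mathsf e(x,x,y,z,w)\to\mathsf{ask}(y,z,w).$$

In each system, the left-hand sides have only constructors and variables below the root, and they are pairwise non-unifiable. So the syntactic claims of the theorem hold.

From $\mathsf{ask}(\mathsf s^m(\mathcal O),\mathcal O,\mathsf{even})$, both systems perform $m$ *trials*. Then they restart the program with $2m+1$ if some trial produced two different values, and with $2m$ otherwise.

**4. A PA degree suffices.** Let $X$ compute a diagonal function $\alpha$. We start with $\mathsf{start}(\mathsf s(\mathcal O),\mathcal O,\dots,\mathcal O)$, which represents the empty word. Suppose that the current code $m$ is that of $\alpha(0)\cdots\alpha(n-1)$. Then the program accepts, and $m\ge2^n$ trials follow.

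* If $\alpha(n)=0$, then the scheduler enforces agreement in every trial. In $\mathcal S_{\mathsf{copy}}$, it tosses the coin before applying the $\mathsf d$-rule. In $\mathcal S_{\mathsf{comp}}$, it applies the non-left-linear rule without tossing. The next code is $2m$.
* If $\alpha(n)=1$, then it tosses the two coins below $\mathsf e$ separately in every trial. The next code is $2m+1$, except with probability $2^{-m}$.

In all other situations, the scheduler performs the leftmost innermost step. This scheduler is $X$-computable, and its run is infinite with probability at least $1-\sum_{n\ge0}2^{-2^n}>0$.

**5. A PA degree is necessary.** The next lemma covers arbitrary start terms. We regard a $\rightsquigarrow$-sequence as an oracle that lists its terms, positions, and rules.

**Lemma 24 (Infinite Runs).** *Every infinite $\rightsquigarrow$-sequence of $\mathcal S_{\mathsf{copy}}$ or $\mathcal S_{\mathsf{comp}}$ computes a diagonal function. Moreover, $\mathcal S_{\mathsf{copy}}$ has no infinite innermost $\rightsquigarrow$-sequence.*

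*Proof.* Call the defined symbols other than $\mathsf{coin}$ *control symbols*. In every rule except the coin rule, both sides have a control symbol at the root and nowhere else. So no step increases the nesting depth of control symbols, and the positions of the topmost control symbols never change. We use induction on the nesting depth of the first term.

There are only finitely many coins that are not below a control symbol, and each of them is rewritten at most once. So infinitely many steps take place in one subterm with a topmost control symbol. We restrict the sequence to this subterm.

If only finitely many steps are at its root, then after the last one, infinitely many steps take place in one argument. This argument has smaller nesting depth, so the induction hypothesis applies. These restrictions are computable from the given sequence and finitely many numbers. They also preserve being innermost.

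It remains to consider a sequence with infinitely many root steps. Let the *value* of a term be its number of leading $\mathsf s$-symbols. No redex and no contractum has the root $\mathsf s$. So steps below the root do not change the values of the arguments. Hence, root steps with the rules of the program act on these values exactly as the program does.

The program terminates from every configuration, and each trial decreases the value of the argument $y$. Therefore, the restart rules are used infinitely often at the root. Let $m_1,m_2,\dots$ be the values of the first argument directly after these steps.

After the $i$-th restart, the program runs on $(m_i,0,\dots,0)$. As the sequence continues beyond $\mathsf{end}$, the number $m_i$ is the code of a word in $B$. Furthermore, $m_{i+1}\in\{2m_i,2m_i+1\}$. So these words are longer and longer prefixes of one function $\alpha$. This function is diagonal and computable from the sequence.

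In an innermost sequence of $\mathcal S_{\mathsf{copy}}$, every coin is tossed before it is copied. Then $m_{i+1}=2m_i$ for all $i$. So $\alpha$ would be eventually 0 and hence computable, which is impossible. ∎

The following is the relativized form of a result of Jockusch and Soare [9]. We include the usual majority argument.

**Lemma 25 (Random Bits Do Not Help).** *Suppose that for a set of sequences $U\in\{0,1\}^{\mathbb N}$ of positive measure, $X$ and $U$ together compute a diagonal function. Then $X$ computes a diagonal function.*

*Proof.* There are only countably many oracle machines. So one machine $M$ computes a diagonal function for all $U$ from a measurable set $G$ of positive measure. By the Lebesgue density theorem, there is a finite word $u$ such that $G$ has relative measure greater than $\frac23$ among the extensions of $u$.

On input $e$, use $X$ to simulate $M$ on all finite extensions of $u$ in parallel. Stop as soon as some bit has been output on a set of relative measure greater than $\frac13$, and return this bit.

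This procedure stops, because $M$ outputs 0 or 1 on all of $G$. The set it has found intersects $G$. So the returned bit is the value at $e$ of some diagonal function, and it differs from $\varphi_e(e)$ if the latter is defined. ∎

Finally, let an $X$-computable scheduler refute fAST from the start term $t$. Let $U$ interleave the scheduler's private bits with an independent sequence of fair bits that supplies the outcomes of the coin rule. The run from $t$ is computable from $X$ and $U$, and it is infinite for a set of sequences $U$ of positive measure. By Lemmas 24 and 25, $X$ has PA degree. Together with Step 4 and the second claim of Lemma 24, this proves Thm. 19. ∎
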